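# Chaos from locomotion: an almost globally attracting Lorenz gait in the excitable crawler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excitable crawler of Arbelaiz, Franci, Leonard, Sepulchre and Bamieh is a two-segment soft robot whose rhythm is generated by a bistable circuit with strain feedback. We ask whether a rhythm that is stable while the robot is tethered at its center of mass must survive when the robot is released. It need not. For every positive friction anisotropy, we construct an open set of parameters on which the tethered robot has an almost globally attracting limit cycle, while the free robot has no stable equilibrium and no stable periodic orbit. Almost every trajectory of the free robot converges to one Lorenz attractor and advances at the same positive mean speed. The center-of-mass velocity plays the role of the vertical variable of the Lorenz equations. The proof treats the original smooth model and uses no computer assistance. The parameter set is thin and lies in a regime of weak, nearly linear friction and comparable electrical and mechanical timescales.

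**Index Terms.** Spiking control systems, soft robotics, gluing bifurcation, Lorenz attractor.

## I. Introduction

A gait is usually identified with a stable periodic motion. For crawlers with a prescribed periodic shape, convergence to such a motion holds under mild assumptions [2]. The situation is less clear when the rhythm comes from feedback. The speed acquired in one stride changes the friction met in the next, and the controller senses the difference.

Arbelaiz *et al.* [1] introduced a minimal model of this interaction, the *excitable crawler*. They distinguish *resting solutions*, which are stable equilibria, from *crawling solutions*, which are stable periodic orbits with nonzero mean speed. They prove that Hopf and pitchfork bifurcations occur, and give numerical evidence for a gluing bifurcation. At every gain in their bifurcation diagram, the robot has a resting solution, a crawling solution, or both.

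We ask whether *locomotion itself can destroy the rhythm that produces it*. To isolate this effect, we compare the crawler with the same robot tethered at its center of mass, with its segments still rubbing against the ground. The symmetry found in [1] suggests what may happen. It reverses voltage, strain and strain rate, and fixes the center-of-mass velocity. The Lorenz equations have a symmetry of the same type, and tethering removes the fixed variable.

Chaotic locomotion has been seen in simulations of other robots with neural feedback [3]. Our proof builds on the theory of geometric Lorenz attractors [4], [5]. Their birth from a pair of homoclinic loops with zero separatrix value goes back to Shilnikov [6] and Rychlik [7]. Analytic constructions in explicit equations appear in [7]–[10], and Tucker [11] treated the classical Lorenz equations with computer assistance. These results describe a trapping region, so they leave room for a stable periodic orbit elsewhere. Our question requires control of the whole state space.

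*Main Contributions.* We prove that, on an open set of parameters, releasing the tether replaces an almost globally attracting limit cycle by an almost globally attracting Lorenz attractor. An exact energy balance first locates a homoclinic figure-eight that attracts almost every trajectory when friction is linear. We then show that anisotropic friction couples successive strides with a definite sign. Finally, we tune the gain so that the return map has no attractor other than the Lorenz attractor. The construction needs weak, nearly linear friction and comparable timescales. It does not cover the singularly perturbed regime of [1].

*Paper Structure.* §II collects preliminaries. §III presents the model and the main theorem. §IV finds the organizing figure-eight, with proofs in Appendix I. §V computes the effect of locomotion, with proofs in Appendix II. §VI analyzes the gaits, with proofs in Appendix III. §VII concludes.

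## II. Mathematical Preliminaries

*a) Notation.* A prime on a state variable denotes $d/dt$, and $K$ denotes a positive constant that may change from line to line. A trajectory is *entire* if it is defined for all $t\in\mathbb R$. The largest Lyapunov exponent of a flow $\phi_t$ at $\boldsymbol x$ is $\limsup_{t\to\infty}t^{-1}\log\|D\phi_t(\boldsymbol x)\|$. "Almost every" refers to Lebesgue measure. We use center manifolds, Melnikov's formula and planar theory as in [18].

*b) Lorenz attractors.*

**Definition II.1.** A *Lorenz map* on $J=[-j,j]$ is a map $L:J\setminus\{0\}\to J$ such that:

- $L(0^\pm)=\mp j$;
- on each side of $0$, $L$ is $C^1$, $\inf L'>1$, and $1/L'$ is Hölder continuous;
- every nondegenerate interval has an iterate that covers the interior of $J$.

A *Lorenz attractor* is an asymptotically stable compact invariant set containing a saddle, with the following property. Nearby trajectories converge to the saddle or repeatedly cross a section, whose return map preserves and contracts a codimension-one foliation and induces a Lorenz map on its leaves.

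**Theorem II.1** (from [15], see also [16]). *A Lorenz map has an ergodic invariant probability measure that is equivalent to Lebesgue measure on $J$ and has bounded density.*

*c) Linearization and persistence.*

**Theorem II.2** (Sternberg's theorem with parameters, from [14]). *Suppose that a $C^\infty$ family of vector fields has, at one parameter value, an equilibrium with real, rationally independent eigenvalues. For each finite $n$, the family can be linearized near that equilibrium and parameter value by a change of coordinates that is jointly $C^n$ in state and parameters.*

If the family commutes with a linear involution, averaging over the involution makes this change of coordinates equivariant.

**Theorem II.3** (Persistence of a Morse decomposition, from [17]). *Consider a smooth family of vector fields with a common compact absorbing set. At one parameter value, let $\Gamma$ be a compact invariant set and let $\boldsymbol x_\pm\notin\Gamma$ be hyperbolic equilibria. Suppose that every bounded entire trajectory outside these sets tends to $\boldsymbol x_+$ or $\boldsymbol x_-$ in backward time and to $\Gamma$ in forward time.*

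*Then $\Gamma$ has arbitrarily small compact trapping neighborhoods $N$. For each of them and all sufficiently close parameter values, $N$ remains trapping, and every trajectory enters $N$ or converges to the continuation of $\boldsymbol x_\pm$.*

## III. The Excitable Crawler: Free & Tethered

### A. Dynamics

The dimensionless model of [1] is

$$
\begin{aligned}
\mathsf V'&=-\pi_c\mathsf V^3+\pi_l\mathsf V-\pi_s\mathsf s, &
\mathsf v_{\rm com}'&=-\tfrac{\pi_f}{2}(\sigma^-+\sigma^+),\\
\mathsf s'&=\mathsf v_s, &
\mathsf v_s'&=\pi_f(\sigma^--\sigma^+)-\mathsf s-2\zeta\mathsf v_s+2\pi_v\mathsf V,
\end{aligned}\tag{1}
$$

where

$$
\sigma^\pm=\sigma(\mathsf v_{\rm com}\pm\mathsf v_s/2),\qquad
\sigma(v)=\frac{\tanh(\pi_\epsilon v+n_f)-\tanh n_f}{1+\tanh n_f}.
$$

The states are the voltage, center-of-mass velocity, strain and strain rate. All eight parameters are positive, and $n_f$ measures the friction anisotropy. The *tethered crawler* is obtained by setting $\mathsf v_{\rm com}\equiv0$ and deleting its equation.

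Define

$$
T=\tanh n_f,\quad g=\pi_f\pi_\epsilon(1-T),\quad \gamma=2\zeta+g,\quad l=\pi_l,\quad k=2\pi_v\pi_s,\quad \kappa=\frac{4\pi_v^2\pi_\epsilon^2}{\pi_c}.
$$

Set $V=\sqrt{\pi_c}\,\mathsf V$, $(s,p)=\sqrt{\pi_c}\,(\mathsf s,\mathsf v_s)/(2\pi_v)$ and $z=\pi_\epsilon\mathsf v_{\rm com}/\kappa$. Then (1) becomes

$$
\begin{aligned}
V'&=-V^3+lV-ks, & z'&=-\frac{g}{2\kappa}(\theta^++\theta^-),\\
s'&=p, & p'&=V-s-2\zeta p-\frac{g}{\sqrt\kappa}(\theta^+-\theta^-),
\end{aligned}\tag{2}
$$

with $\theta^\pm=\theta(\kappa z\pm\sqrt\kappa\,p/2)$ and $\theta(x)=\tanh x/(1+T\tanh x)$. On compact sets, the right-hand side extends analytically through $\kappa=0$:

$$
\begin{aligned}
z'&=-gz+\tfrac14gTp^2+O(\kappa),\\
p'&=V-s-\gamma p+\kappa g\big[2Tzp-\tfrac14(T^2-\tfrac13)p^3\big]+O(\kappa^2).
\end{aligned}\tag{3}
$$

Thus $\kappa$ measures the nonlinearity of the friction. System (2) commutes with $(V,s,p,z)\mapsto(-V,-s,-p,z)$. For $k<l$, its equilibria are the origin and the points $\boldsymbol x_\pm$ with $V=s=\pm\sqrt{l-k}$ and $p=z=0$.

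### B. Main result

**Theorem III.1** (Periodic when tethered, chaotic when free). *Let $n_f,\pi_c,\pi_\epsilon>0$ be arbitrary. There is an open set of parameters of (1), containing points with these three values, on which the following hold.*

*a) All equilibria and all periodic orbits are unstable. Hence there are no resting or crawling solutions in the sense of [1].*

*b) There is a Lorenz attractor $\Lambda$, which attracts every trajectory that does not converge to $\boldsymbol x_\pm$. For almost every initial condition in $\mathbb R^4$, the $\omega$-limit set equals $\Lambda$ and the largest Lyapunov exponent is positive.*

*c) There is $\bar v>0$ such that, for almost every initial condition,*
$$\lim_{t\to\infty}\frac1t\int_0^t\mathsf v_{\rm com}(t')\,dt'=\bar v .$$

*d) The tethered crawler has an exponentially stable periodic orbit that attracts almost every initial condition in $\mathbb R^3$.*

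*The set constructed has $\zeta$, $\pi_l$ and $2\pi_v\pi_s$ close to $1/\sqrt2$, and $g$ and $\kappa$ small.*

## IV. An Organizing Figure-Eight

At $\kappa=0$, the variables $(V,s,p)$ do not depend on $z$. In both the free and the tethered crawler they obey the *core system*

$$
s'''+ms''+m_1s'-m_0s+V^3=0,\qquad V=s''+\gamma s'+s, \tag{4}
$$

where $m=\gamma-l$, $m_1=1-\gamma l$ and $m_0=l-k$. Write $q=s''$.

**Lemma IV.1** (Energy balance). *Along solutions of (4), the function*

$$
H=\tfrac14V^4+\tfrac12(\gamma+m)q^2+(1+m_1)pq+\tfrac12(m+\gamma m_1+m_0)p^2-m_0s\big(q+\gamma p+\tfrac12s\big)
$$

*satisfies*

$$
H'=-(s''')^2-(\gamma^2-2)(s'')^2-(1-\gamma k)(s')^2. \tag{5}
$$

*Proof.* Multiply (4) by $V'=q'+\gamma q+p$, as in Popov's method. Then use $pq'=(pq)'-q^2$, $sq'=(sq-p^2/2)'$ and $sq=(sp)'-p^2$. ∎

At $\gamma=\sqrt2$ and $l=k=1/\sqrt2$, the origin has a double zero eigenvalue and $H$ is nonincreasing everywhere. Near this point, a local bifurcation analysis therefore determines the global dynamics. We unfold it by

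$$
\gamma^2=2+a^2b,\qquad \gamma k=1-a^4c,\qquad m_0=ma^2, \tag{6}
$$

with $a>0$ small. The last relation means $l=(k+a^2\gamma)/(1+a^2)$. Degenerate planar bifurcations with this symmetry were studied in [12]. We prove directly what we need.

**Proposition IV.2** (An attracting figure-eight). *There are a constant $b$ and a bounded $C^1$ function $c(a)$ such that, for all small $a>0$ and $c=c(a)$, the core system has the following properties.*

*a) The eigenvalues at the origin are $\lambda,-\lambda_1,-\lambda_2$, with $0<\lambda<\lambda_1<\lambda_2$. As $a\to0$, we have $\lambda/a\to1$, $\lambda_1/a\to1$ and $\lambda_2\to1/\sqrt2$.*

*b) The unstable separatrices are homoclinic loops $\Gamma_\pm\subset\{\pm s>0\}$ that return along the $\lambda_1$-direction. They split with nonzero speed as $c$ varies.*

*c) The equilibria $\boldsymbol x_\pm$ are hyperbolic, with two unstable eigenvalues. Every other bounded entire trajectory outside $\Gamma=\Gamma_+\cup\{0\}\cup\Gamma_-$ runs from $\boldsymbol x_+$ or $\boldsymbol x_-$ to $\Gamma$.*

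*Proof.* See Appendix I.

## V. From a Figure-Eight to a Butterfly

### A. The crawler coasts between strides

Each loop is one stride: an extension or a contraction, followed by a return to the natural length. At $\kappa=0$, the loops lift to the free crawler with

$$
z(t)=\frac{gT}{4}\int_{-\infty}^te^{-g(t-t')}p(t')^2\,dt'>0. \tag{7}
$$

If $g<\lambda_1$, the velocity decays more slowly than the strain. Both loops then return along the positive $z$-axis and form a *homoclinic butterfly*, which we also denote by $\Gamma$.

Let $\psi=(\psi_V,\psi_s,\psi_p)$ be the bounded adjoint solution along $\Gamma_+$ in the core system that annihilates the tangent space of the stable manifold. Orient it to be positive on the side from which trajectories leave the origin along $\Gamma_+$ again. Set $\nu=g/\lambda$ and $r_i=\lambda_i/\lambda$.

**Lemma V.1** (Choice of a base point). *For each $T\in(0,1)$, there are arbitrarily small $a$, and $\nu$ arbitrarily close to $3/4$, such that $1,\nu,r_1,r_2$ are rationally independent and*

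$$
\int_{\mathbb R}e^{-gt}p\,\psi_p\,dt>0,\qquad \int_{\mathbb R}z\,p\,\psi_p\,dt>0. \tag{8}
$$

*Proof.* See Appendix II.A.

Fix such a parameter value, with $\kappa=0$ and $c=c(a)$, and call it the *base point*.

### B. Return maps

Theorem II.2 gives equivariant $C^6$ coordinates near the origin in which

$$u'=\lambda u,\qquad w'=-gw,\qquad \xi_i'=-\lambda_i\xi_i\quad(i=1,2).$$

To first order, $w$ is a positive multiple of $z$. After a dilation, the chart contains the unit box. At the base point, $\Gamma_+$ leaves the box through $u=1$ and returns through $w=1$ with $|\xi|<1/2$.

Let $G=(G_0,G_1):(w,\xi)\mapsto(\bar u,\bar\xi)$ be the flow map between these two faces. For small $u_0$, the return map on $\Sigma=\{w=1,\ |u|\le u_0,\ |\xi|\le1\}$ is

$$
F(u,\xi)=\varsigma\,G\big(|u|^\nu,\ \varsigma|u|^{r_1}\xi_1,\ \varsigma|u|^{r_2}\xi_2\big),\qquad \varsigma=\operatorname{sgn}u. \tag{9}
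$$

Define the *splitting* $\mu=G_0(0)$ and the *separatrix value* $A=\partial_wG_0(0)$. Physically, $|u|^\nu$ is the velocity left over when the next stride begins, and $A$ measures its effect on that stride.

For the tethered crawler, use linearizing coordinates $(u,\xi_1,\xi_2)$ and the sections $\Sigma_\pm=\{\xi_1=\pm1,\ |u|\le u_0,\ |\xi_2|\le1\}$ through which $\Gamma_\pm$ return. A point of either section is sent to $\Sigma_\varsigma$ by

$$
\tilde F(u,\xi)=\varsigma\,\tilde G\big(\varsigma|u|^{r_1}\xi_1,\ \varsigma|u|^{r_2}\xi_2\big), \tag{10}
$$

where $\tilde G$ is the corresponding flow map. Its splitting is $\tilde\mu=\tilde G_0(0)$. Both exponents in (10) exceed one, whereas $\nu<1$ in (9).

**Proposition V.2** (Effect of anisotropic friction). *There is a curve of parameters with $\kappa>0$, tending to the base point, along which*

$$
A>0,\qquad \mu<0,\qquad \tilde\mu<0,\qquad C:=A|\mu|^{\nu-1}\to1.7 . \tag{11}
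$$

*Proof.* See Appendix II.B.

## VI. Chaotic & Periodic Gaits

In the coordinate $X=u/|\mu|$, the leading part of (9) is

$$L_0(X)=\operatorname{sgn}(X)\,\big(-1+C|X|^\nu\big).$$

For $(C,\nu)$ in a neighborhood of $(1.7,\,3/4)$,

$$
\begin{aligned}
&0<L_0(X)\le0.96X &&(X\ge1), &\qquad &L_0'(X)\ge1.25 &&(0<X\le1.05),\\
&CX^\nu\ge2.02X &&(0<X\le\tfrac12), & &0.6<L_0(X)<0.8 &&(1\le X\le1.05).
\end{aligned}\tag{12}
$$

Indeed, at $(1.7,\,3/4)$ the ratio $L_0(X)/X$ is largest when $X^{3/4}=40/17$, where it is below $0.959$. The other bounds follow by evaluating at the endpoints. The first bound draws all of $\Sigma$ into the region where the map expands, which excludes a coexisting periodic gait near $\Gamma$.

**Proposition VI.1** (The free crawler). *Let $N$ be a sufficiently small trapping neighborhood of $\Gamma$. Take parameters close enough to the base point, with $\kappa>0$, $\mu<0$ and $C$ close enough to $1.7$. Then the maximal invariant set $\Lambda$ in $N$ is a Lorenz attractor, and all its periodic orbits are unstable. Almost every trajectory in $N$ has $\omega$-limit set $\Lambda$, a positive largest Lyapunov exponent, and the same positive mean speed.*

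*Proof.* See Appendix III.A–C.

**Proposition VI.2** (The tethered crawler). *Take parameters close enough to the base point, with $\tilde\mu<0$. Then every tethered trajectory that meets $\Sigma_\pm$ converges to the origin or to one exponentially stable periodic orbit.*

*Proof.* See Appendix III.D.

*Proof of Theorem III.1.* Appendix I.A provides a common absorbing set. At the base point, $z$ is given by the integral in (7) on every bounded entire trajectory. Proposition IV.2c therefore verifies the hypotheses of Theorem II.3 for both crawlers. For nearby parameters, every trajectory converges to $\boldsymbol x_\pm$ or is trapped near $\Gamma$.

The conditions in Propositions VI.1 and VI.2 are open, and Proposition V.2 shows that they can hold together. All three equilibria are hyperbolic and unstable, so their stable manifolds have measure zero. Statements a)–d) follow.

Finally, for given $n_f,\pi_c,\pi_\epsilon$, the values $(\gamma,l,k,g,\kappa)$ determine positive values of the other five parameters of (1), because $g<\gamma$. ∎

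Only the global conclusions need $\gamma$ to be close to $\sqrt2$.

**Proposition VI.3** (Other damping values). *For every $n_f>0$ and $\gamma\in(1,\sqrt2)$, system (1) has a Lorenz attractor on an open set of parameters containing points with these values. Almost every trajectory near the attractor has the same positive mean speed.*

*Proof.* See Appendix III.E.

**Remark 1** (Timescales). The construction needs $k<l$ and real eigenvalues with $\lambda<\lambda_1$. These conditions force $\pi_l<2$. Indeed, $\lambda_1$ is the first positive solution of $(t+l)(t^2-\gamma t+1)=k$. The left side exceeds $k$ at $t=0$. It is nonpositive at $t=1$ if $\gamma\ge2$, and increasing for $t\ge\gamma/2$ if $\gamma<2$. Hence $\lambda<\lambda_1<1$. The characteristic polynomial is then positive at $1$, which gives $(l-1)(2+\gamma)<k<l$, and so $l<2$. The timescale separation used in [1] thus rules out this particular route to chaos.

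## VII. Conclusion & Perspectives

Resting and periodic crawling do not exhaust the behaviors of the excitable crawler. On an open set of parameters, almost every motion is chaotic and still carries the robot forward at a definite speed. The chaos disappears when the center of mass is held fixed, so a tethered test cannot certify a periodic gait. The example also bears on the suggestion in [1] to match electrical and mechanical timescales, since it occurs when they are comparable.

The parameter set constructed here is thin, and the strides are small. It remains open how far the chaotic region extends toward strong friction, and whether robustly chaotic gaits can occur by another mechanism when the timescales are separated.

## Appendix I: Proof of Proposition IV.2

### A. An absorbing set

Since $0<\theta'\le1/(1-T^2)$, the $p$-equation in (2) reads $p'=V-s-d(t)p$, with $2\zeta\le d(t)\le2\zeta+g/(1-T^2)$. For small $\epsilon>0$, the function $W=(V^2+s^2+p^2)/2+\epsilon sp$ is positive definite and satisfies

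$$W'\le-V^4+KV^2-K^{-1}(s^2+p^2).$$

Thus $(V,s,p)$ is ultimately bounded. The bound is independent of $\kappa\ge0$ and locally uniform in the other parameters, with or without the tether.

For bounded $p$ and small $\kappa$, the sum $\theta^++\theta^-$ increases with $z$. It is $O(\kappa)$ at $z=0$, and its $z$-derivative is at least $\kappa$ while $|\kappa z|$ is small. Hence $|z|$ decreases at rate at least one outside a fixed interval. The same holds at $\kappa=0$ by (3).

### B. Global reduction to the plane

At $a=0$, identity (5) reads $H'=-(s''')^2$. A bounded entire solution with $s'''\equiv0$ is constant, and hence zero by (4). By LaSalle's principle, every bounded entire trajectory tends to zero in both time directions. So $H$ is constant along it, and the trajectory is zero.

By compactness and part A, all bounded entire trajectories are uniformly small when $a$ is small. They therefore lie on a parameter-dependent center manifold $q=\Phi(s,p)$. We take $\Phi$ odd and of high finite smoothness. The invariance equation

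$$\Phi_sp+\Phi_p\Phi+m\Phi+m_1p-m_0s+(\Phi+\gamma p+s)^3=0,$$

together with $m_0=ma^2$ and $m_1=O(a^2)$, gives

$$\Phi=a^2s-s^3/m+O\big(a^4|s|+a^2|p|+a^2|s|^3+|p|(s^2+p^2)+|s|^5\big).$$

For $\rho\ge a$, put $s=\sqrt m\,\rho x$, $p=\sqrt m\,\rho^2y$, $\tau=\rho t$, $\bar a=a/\rho$ and $h=H/(m^2\rho^4)$. With dots denoting $d/d\tau$,

$$
\dot x=y,\qquad \dot y=\varphi(x,y)=\bar a^2x-x^3+O(\rho),\qquad h=\tfrac12y^2-\tfrac12\bar a^2x^2+\tfrac14x^4+O(\rho). \tag{13}
$$

These functions are smooth through $\rho=0$ on bounded sets. Identity (5) becomes, exactly,

$$
\dot h=-\frac{\rho^3}{m}Q,\qquad Q=(x^{(3)})^2+\bar a^2b\,\ddot x^2+\bar a^4c\,\dot x^2. \tag{14}
$$

We take $\rho=a$ unless stated otherwise.

### C. The homoclinic loops

On an oval of energy $h$ of the limit system $\ddot x=x-x^3$, let $I_j=\oint x^{2j}y^2\,d\tau$. Since $x^{(3)}=(1-3x^2)y$ and $\oint\ddot x^2d\tau=\oint(3x^2-1)y^2d\tau$,

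$$
M(h):=\oint Q\,d\tau=\oint D(x)y^2\,d\tau,\qquad D(x)=(3x^2-1)^2+b(3x^2-1)+c.
$$

Integration by parts gives $\oint y^4d\tau=3(I_2-I_1)$. The energy relation gives $\oint y^4d\tau=2hI_0+I_1-I_2/2$. Hence $7I_2=4hI_0+8I_1$.

Choose $b=-\frac{10}{7}-\frac{5}{12}\delta$ and $c_0=b-1+\delta$, with $\delta>0$. At $c=c_0$,

$$
M(h)=\tfrac{36}{7}hI_0+\delta\big(I_0-\tfrac54I_1\big),\qquad D(0)=\delta,\qquad D(\pm1)=-\tfrac97-\tfrac\delta4. \tag{15}
$$

On the loop $x=\sqrt2\operatorname{sech}\tau$ we have $I_0=4/3$ and $I_1=16/15$, so $M(0)=0$.

As $h\to0^\pm$, the period $dI_0/dh$ diverges, while $dI_1/dh=\oint x^2d\tau$ stays bounded. Thus $I_0-\frac54I_1$ has the sign of $h$ near $h=0$. Away from $h=0$, the bound $I_1/I_0\le1+\sqrt{1+4h}$ gives $|I_0-\frac54I_1|\le K|h|I_0$. We fix $\delta$ so small that

$$M(h)\ne0\quad\text{on every regular oval.} \tag{16}$$

For small $a$, consider the two points near $(\sqrt2,0)$ where the separatrices first meet $y=0$. By (14), their values of $h$ differ by $-(a^3/m)\mathcal M(a,c)$, where $\mathcal M$ is the integral of $Q$ along the two half-trajectories. The function $\mathcal M$ is $C^1$, and $\mathcal M(0,c)=\frac43(c-c_0)$. Also $\partial_xh\neq0$ near $(\sqrt2,0)$. The implicit function theorem gives a curve $c(a)\to c_0$ of homoclinic loops that split with nonzero speed. Symmetry gives the second loop.

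### D. A Dulac function

Let $\boldsymbol f=(y,\varphi)$ and $\boldsymbol Y=(\nabla\varphi\cdot\boldsymbol f)\nabla\varphi+(cy,\,b\varphi)$, so that $Q=\boldsymbol f\cdot\boldsymbol Y$. By (14), the field $\boldsymbol Z=\nabla h+(a^3/m)\boldsymbol Y$ is orthogonal to $\boldsymbol f$.

The zeros of $\varphi(x,0)$ are isolated, so $Z_2(x,0)=0$. Therefore $B=Z_2/y=1+O(a)$ is smooth, and $B\boldsymbol f=(Z_2,-Z_1)$. It follows that

$$
\operatorname{div}(B\boldsymbol f)=\frac{a^3}{m}(\partial_xY_2-\partial_yY_1)=-\frac{a^3}{m}\big(D(x)+O(a)\big). \tag{17}
$$

By (15), the saddle has negative trace and $\boldsymbol x_\pm$ are repelling foci in the plane. The eigenvalue transverse to the plane tends to $-1/\sqrt2$. This proves a), b) and the first assertion of c). The negative trace also makes $\Gamma$ asymptotically stable in the plane.

### E. Absence of periodic orbits

We first show that, for small $a$, any periodic orbit is attracting in the plane. Consider periodic orbits $O_n$ with $a_n\to0$, and rescale them with

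$$\rho_n=\max\Big\{a_n,\ \max_{O_n}(s^4+p^2)^{1/4}\Big\}\to0.$$

Along a subsequence, $\bar a_n$ converges and the rescaled orbits converge to a compact connected invariant set of the Hamiltonian limit of (13). If this set meets a regular oval, it equals that oval, because a planar periodic orbit crosses a short transversal only once.

If $\bar a_n\to0$, the normalization forces the limit to be an oval of $\ddot x=-x^3$. Then $\oint Q\,d\tau=0$ gives $\oint(x^{(3)})^2d\tau=0$, which is impossible. We may thus take $\rho_n=a_n$. A regular oval is now excluded by (16). A center is excluded by (17) and Dulac's criterion.

The limit therefore lies in the figure-eight. The time that $O_n$ spends near the saddle tends to infinity, while the time spent elsewhere stays bounded. Since $D(0)>0$,

$$\oint_{O_n}\operatorname{div}\boldsymbol f\,d\tau=\oint_{O_n}B^{-1}\operatorname{div}(B\boldsymbol f)\,d\tau<0$$

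for large $n$. This proves the claim.

Suppose now that a periodic orbit exists. By index theory, it surrounds one focus inside a loop, or it surrounds $\Gamma$. The open annulus between it and $\Gamma$ is invariant, contains no equilibrium, and has attracting boundary. By the Poincaré–Bendixson theorem, a nonperiodic trajectory in the annulus approaches a periodic orbit in backward time. That orbit is not attracting, which contradicts the claim.

So there are no periodic orbits, and every planar limit set is a focus or lies in $\Gamma$. The foci repel and $\Gamma$ attracts, which proves c). ∎

## Appendix II: Proofs of Section V

### A. Proof of Lemma V.1

Use the coordinates $(s,p,n)$, where $n=q-\Phi(s,p)$. Along $\Gamma_+$, the variational equation is

$$\delta s'=\delta p,\qquad \delta p'=\Phi_s\,\delta s+\Phi_p\,\delta p+\delta n,\qquad \delta n'=-\hat m(t)\,\delta n,$$

with $\hat m=m+3V^2+\Phi_p=m+O(a^2)$. Write $\psi=\chi_s\,ds+\chi_p\,dp+\chi_n\,dn$. Up to a positive factor,

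$$
(\chi_s,\chi_p)=e^{-\int_0^t\Phi_p}\,(q,-p),\qquad \chi_n(t)=\int_t^\infty e^{-\int_t^{t'}\hat m}\,\chi_p(t')\,dt'.
$$

This is the required orientation, because $(q,-p)$ points into the loop. Varying $p$ at fixed $(V,s)$ changes $q$ at rate $-\gamma$, so

$$\psi_p=\chi_p-(\gamma+\Phi_p)\chi_n.$$

Place $t=0$ at the tip of the loop, pass to $\tau=at$, and divide $\psi$ by $\sqrt m\,a^2$. Let $y_0=\frac{d}{d\tau}\sqrt2\operatorname{sech}\tau$. As $a\to0$, we have $\chi_p\to-y_0$ and $\chi_n\to-y_0/m$. Hence

$$\psi_p\to(\gamma/m-1)\,y_0=(l/m)\,y_0,$$

where $\gamma,l,m$ take their limiting values. The saddle eigenvalues of (13) tend to $\pm1$, so $y$ and $\psi_p$ are bounded by $Ke^{-0.8|\tau|}$.

After positive normalization, the two integrals in (8) therefore converge to

$$
\int_{\mathbb R}e^{-\nu\tau}y_0^2\,d\tau>0,\qquad \int_{\mathbb R}y_0(\tau)^2\int_{-\infty}^\tau e^{-\nu(\tau-\tau')}y_0(\tau')^2\,d\tau'\,d\tau>0.
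$$

The convergence is uniform for $\nu$ near $3/4$. This proves (8).

The core system is analytic and its loops split transversally, so $c(a)$, $r_1(a)$ and $r_2(a)$ are analytic for small $a>0$. As $a\to0$, we have $r_2\to\infty$ and $r_1\to1$, while $r_1>1$. Thus no nontrivial integer relation among $1,r_1,r_2$ holds identically, and each holds for at most countably many $a$. Choose $a$ outside these exceptions. Then choose $\nu$ outside the rational span of $1,r_1,r_2$. ∎

### B. Proof of Proposition V.2

We vary only $c$ and $\kappa$. Since $\partial_c\mu\ne0$, the equation $\mu=0$ defines a smooth curve $c=c_*(\kappa)$.

On this curve, let $\psi$ be the four-dimensional adjoint solution along $\Gamma_+$ that equals $du$ on arrival at $\Sigma$. It annihilates the vector field. Let $t=0$ be the time of exit through $u=1$. For $t\le0$, the linear equations give

$$\psi=Ae^{gt}\,dw+\sum_i\partial_{\xi_i}G_0(0)\,e^{\lambda_it}\,d\xi_i.$$

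After arrival, $\psi$ is a multiple of $e^{-\lambda t}du$. Thus $e^{-gt}\psi$ is uniformly bounded. Its $z$-component tends to $0$ as $t\to\infty$ and to $w_zA$ as $t\to-\infty$, where $w_z=\partial_zw(0)>0$.

Write $\partial_zz'=-g+\kappa j_1$ and $\partial_zp'=\kappa j_2$. Both $j_i$ vanish at the origin, and $j_2=2gTp$ at $\kappa=0$ by (3). The adjoint equation gives

$$(e^{-gt}\psi_z)'=-\kappa e^{-gt}(j_1\psi_z+j_2\psi_p).$$

At $\kappa=0$, it follows that $\psi_z\equiv0$, so $\psi$ is the core adjoint solution. In general, integration gives

$$w_zA=\kappa\int_{\mathbb R}e^{-gt}(j_1\psi_z+j_2\psi_p)\,dt.$$

The $j_i$ decay exponentially along the loop, uniformly in $\kappa$. By dominated convergence and (8), $A=A_1\kappa+o(\kappa)$ with $A_1>0$.

Next compare the Melnikov integrals of the two crawlers along $c_*(\kappa)$, at $\kappa=0$. The free one vanishes. Since $\psi_z=0$, the tethered one differs from it only by the absence of the term $2gTzp$ in (3). Hence $d\tilde\mu/d\kappa$ is a positive multiple of

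$$-2gT\int_{\mathbb R}z\,p\,\psi_p\,dt<0.$$

Finally, let $\nu_*$ be the value of $\nu$ at the base point. Move $c$ off the curve so that

$$\mu=-(A_1\kappa/1.7)^{1/(1-\nu_*)}.$$

This changes $c$ by $o(\kappa)$, so the leading terms of $A$ and $\tilde\mu$ are unchanged. Also $\nu-\nu_*=O(\kappa)$, so $|\mu|^{\nu-\nu_*}\to1$. This gives (11). ∎

## Appendix III: Proofs of Section VI

In parts A–C, $o(1)$ refers to parameters tending to the base point with $C$ near $1.7$. We take $N$ so small that each half-trajectory contained in $N$ eventually stays in the linearizing box or crosses $\Sigma$ infinitely often.

### A. Absorption and the invariant foliation

Fix $r$ with $1<r<\min(r_1,2\nu)$. Write $F=(F_0,F_1)$ in the coordinates $(X,\xi)$. Taylor's formula in (9) gives

$$|F_0-L_0(X)|\le K|u|^{r-1}|X|.$$

Choose $u_0$, independently of the parameters, so that this error is at most $0.01|X|$ and $|F_1|<1$ on $\Sigma$. By (12), $|F_0|\le0.97|X|$ whenever $|X|\ge1$. After a bounded number of returns, every orbit that has not hit $X=0$ therefore lies in

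$$\mathcal D=\{|X|\le1.05,\ |\xi|\le1\}.$$

On $\mathcal D$ we have $|F_0|\le1+o(1)$.

Write $\mathcal O_\beta$ for a function whose derivatives $(X\partial_X)^i\partial_\xi^j$ of total order at most two are uniformly $o(1)|X|^\beta$. Differentiating (9) gives, on $\mathcal D$,

$$
\partial_XF_0=C\nu|X|^{\nu-1}+\mathcal O_{\nu-1},\qquad \partial_XF_1=\mathcal O_{\nu-1},\qquad \partial_\xi F=\mathcal O_1. \tag{18}
$$

We construct the foliation by a graph transform, in the spirit of [7], [13]. The pullback under $F$ of a plane field $dX=S(X,\xi)\,d\xi$ has slope

$$
\mathcal TS=\frac{(S\circ F)\,\partial_\xi F_1-\partial_\xi F_0}{\partial_XF_0-(S\circ F)\,\partial_XF_1}.
$$

Set $\mathcal TS=0$ on $X=0$. Let $\alpha=1-\nu$, and suppose that $\|S\|_{C^{1+\alpha}}\le1$.

On a dyadic strip $\varrho/2\le|X|\le\varrho$, rescale $X$ by $\varrho$. Then $F$ has bounded $C^2$ norm, and $S\circ F$ has bounded $C^{1+\alpha}$ norm. By (18), the rescaled $C^{1+\alpha}$ norm of $\mathcal TS$ is $o(1)\varrho^{2-\nu}=o(1)\varrho^{1+\alpha}$. Undoing the scaling gives

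$$|\mathcal TS|\le o(1)|X|^{1+\alpha},\qquad |D(\mathcal TS)|\le o(1)|X|^\alpha, \tag{19}$$

and an $o(1)$ bound for the Hölder constant of $D(\mathcal TS)$ on each strip. For points in nonadjacent strips, or on opposite sides of $X=0$, the same Hölder bound follows from (19). Thus $\|\mathcal TS\|_{C^{1+\alpha}}=o(1)$.

By (18), $\mathcal T$ is also a contraction in the supremum norm. Hence $\mathcal T^n0$ converges in $C^1$ to an invariant field $S\in C^{1+\alpha}$. Each iterate satisfies the Frobenius integrability condition, so $S$ does too.

The leaves through $(X,0)$ with $|X|\le1.03$ are graphs over $|\xi|\le1$. Their union $\mathcal D'$ contains $F(\mathcal D)$, and $X=0$ is a leaf. By (18) and (19), $F$ contracts the leaves by a factor less than $1/2$, and $\log|X|$ is uniformly Lipschitz along the leaves other than $X=0$.

Let $\Pi$ be the projection along leaves onto $\xi=0$. It is obtained by integrating $S$ along rays in $\xi$. It is therefore odd, of class $C^{1+\alpha}$, and $C^1$-close to the coordinate $X$.

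### B. The quotient is a Lorenz map

Define $L(X)=\Pi F(X,0)$, so that $\Pi\circ F=L\circ\Pi$. Then $L$ is odd, and

$$L=L_0+o(1),\qquad L'=C\nu|X|^{\nu-1}(1+o(1))\ge1.2.$$

On each side of zero, $F(X,0)$ is a smooth function of $|X|^\nu$. Hence $1/L'$ is Hölder continuous there. Put $j=-L(0^+)=1+o(1)$. By (12), the image of $L$ lies in $J=[-j,j]$.

To check the covering property, take an open interval $I\subset J$. If $0\notin I$, its image is longer by a factor of at least $1.2$. If $0\in I$, keep its longer half, of length $X$. When $X\le1/2$, the image of this half has length at least $2.01X\ge1.005|I|$.

Lengths cannot grow forever, so some iterate contains $(0,\frac12)$ or its mirror image. Assume the former. Since $L(\frac12)>0$, the next iterate contains $(-j,0)$. The following one contains $(-L(j),j)\supset(-\frac12,\frac12)$. One more iterate covers $(-j,j)$.

Thus $L$ is a Lorenz map and $\Lambda$ is a Lorenz attractor. At a point of period $n$, the covector $D\Pi$ is a left eigenvector of $DF^n$ with eigenvalue at least $1.2^n$. Every periodic orbit is therefore unstable.

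### C. Typical trajectories

By Theorem II.1, almost every $L$-orbit is dense in $J$ and obeys Birkhoff's theorem for any given countable family of integrable functions. The exceptional points give a null set of initial conditions for the flow, because $\Pi$ is a $C^1$ submersion and $\Sigma$ is transverse. Consider a trajectory outside this set.

*Limit set.* The trajectory approaches $X=0$ from both sides, so it accumulates on the origin and on both unstable separatrices. Any other orbit in $\Lambda$ crosses $\Sigma$ at a point $P$ with preimages $P_n\in\Pi^{-1}(J)$ of every order $n$. Our trajectory accumulates on the leaf of $P_n$. The map $F^n$ is continuous near that leaf and sends it within $K2^{-n}$ of $P$. Hence the $\omega$-limit set contains $P$, and so equals $\Lambda$.

*Time averages.* For a smooth observable $\eta$, let $E_\eta(P)$ be its time integral over the return that starts at $P$. The linear equations in the box give

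$$|E_\eta(P)|\le K\big(1+\big|\log|\Pi P|\big|\big).$$

They also show that $E_\eta$ is uniformly Lipschitz along leaves, since $\log|X|$ is. Therefore

$$\big|E_\eta(F^{n+i}P)-E_\eta\big(F^i(L^n\Pi P,0)\big)\big|\le K2^{-i}.$$

The function $X\mapsto E_\eta(F^i(X,0))$ is integrable for the invariant measure, whose density is bounded. Apply Birkhoff's theorem in $n$ and then let $i\to\infty$. The averages of $E_\eta$ converge to a finite constant $\bar E_\eta$ that does not depend on the typical trajectory. The time average of $\eta$ is $\bar E_\eta/\bar E_1$, where $\bar E_1$ is the mean return time.

*Positive speed.* The function $\theta$ is increasing and $\theta(x)+\theta(-x)\le0$. By (2), $z'>0$ whenever $z<0$. Hence $z\ge0$ on the compact invariant set $\Lambda$, and the negative part of $z$ tends to zero along our trajectory. Near $\Sigma$, $z$ is bounded below by a positive constant. Each return thus adds at least a fixed amount to the integral of the positive part of $z$. Since $\bar E_1<\infty$, the mean speed is positive.

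*Lyapunov exponent.* The identity $\Pi\circ F^n=L^n\circ\Pi$ gives $\|DF^n\|\ge K^{-1}1.2^n$. The map $DF^n$ is the derivative of the flow followed by a bounded projection onto the section. So the largest Lyapunov exponent is at least $(\log1.2)/\bar E_1>0$. This proves Proposition VI.1. ∎

### D. Proof of Proposition VI.2

Since $r_2>r_1>1$, formula (10) gives $|\bar u-\varsigma\tilde\mu|\le|u|/4$ for small $u_0$. An orbit that hits $u=0$ converges to the origin. Any other orbit eventually satisfies $|u|\le2|\tilde\mu|$. Because $\tilde\mu<0$, it then alternates between

$$\mathcal K=\Sigma_+\cap\{-2|\tilde\mu|\le u\le-|\tilde\mu|/2\}$$

and $-\mathcal K$. The map $-\tilde F$ sends the convex set $\mathcal K$ into itself, with derivative $O(|\tilde\mu|^{r_1-1})$. It is a contraction, and its fixed point gives the required periodic orbit. ∎

### E. Proof of Proposition VI.3

Fix $\gamma\in(1,\sqrt2)$. Unfold the point $l=k=1/\gamma$ by $\gamma k=1-a^2c$ and $m_0=ma^2$, and note that $m\to\gamma-1/\gamma>0$. The local reduction (13), with $\rho=a$, is unchanged. Identity (5) now gives

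$$\dot h=-\frac am\big(a^2(x^{(3)})^2+b\,\ddot x^2+c\,\dot x^2\big),\qquad b=\gamma^2-2<0.$$

The construction of the loops in Appendix I.C and the calculation in Appendix I.D apply with $D(x)=b(3x^2-1)+c$. They give transversally splitting loops at $c(a)\to-7b/5$. In this limit $D(0)=-12b/5>0$, so $\lambda<\lambda_1$.

Appendix II applies unchanged, since $l/m>0$. At the base point $\mu=A=0$, and (9) gives $|\bar u|\le K|u|^r$. Hence $\Gamma$ is asymptotically stable and has small trapping neighborhoods. Parts A–C complete the proof. ∎
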